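# Minimax Optimal Learning of Convex Classes from Random Samples by a Fixed Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Risk Minimization (ERM) over a convex class can miss the minimax rate by a polynomial factor. The general remedies in the literature are tournaments of tests, discretization and aggregation. It is natural to ask whether the standard practical remedy, a convex penalty, is always sufficient. In this work, we prove that it is, for random design and population error. For every bounded convex class, design distribution and sample size, we construct a convex penalty which does not depend on the sample and makes regularized least squares minimax optimal up to a constant. The constant depends on the noise level but not on the class. The same penalty gives the same rate for logistic and quantile regression. No richness, bracketing or norm equivalence condition is needed. The key step is a dimension-free structure theorem, proved by optimal transport. Specifically, a convex subset of a Hilbert space with local entropy $k$ at scale $\varepsilon$ lies within distance $O(\varepsilon)$ of $e^{O(k)}$ translates of a single subspace of dimension $O(k)$. It also gives a global entropy formula for the minimax rate of every bounded convex class.

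## 1 Introduction

Supervised learning methods commonly fit a function by minimizing an empirical loss plus a penalty. Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. observations whose regression function $f^*$ belongs to a known convex class $F$. We would like to estimate $f^*$ by the convex program

$$\hat f\in\arg\min_f\ \sum_{i=1}^n \ell(f(X_i),Y_i)+\lambda\varphi(f), \tag{1}$$

where $\varphi$ is a convex function chosen before the sample is drawn. Ridge regression, the Lasso and nuclear norm regularization have this form. So does ERM, for which $\varphi$ is the convex indicator of $F$.

ERM can be suboptimal on large classes [Birgé and Massart, 1993], even convex ones [Chatterjee, 2014]. For bounded convex functions on a polytope of dimension $d\ge5$, its risk is $n^{-2/d}$ up to logarithms, while the minimax rate is $n^{-4/(d+4)}$ [Kur *et al.*, 2020]. The work [Kur *et al.*, 2023] traces such failures to the bias of ERM. In random design, it does so under conditions relating the empirical and population norms.

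Other estimators attain the minimax rate. Tournaments of tests achieve the rate determined by the local entropy [Le Cam, 1973; Birgé, 1983], which is optimal for convex classes [Neykov, 2023; Prasadan and Neykov, 2024]. Mixing over a finite net achieves the rate determined by the global entropy, which is optimal under a richness condition [Yang and Barron, 1999]. Further methods use model selection [Barron *et al.*, 1999] or aggregation [Rakhlin *et al.*, 2017]. None of them has the form (1).

Whether (1) is always enough has, to our knowledge, remained open. Separable penalties can be polynomially suboptimal in sparse regression [Zhang *et al.*, 2017]. On the other hand, a suitable convex regularizer makes mirror descent nearly optimal in online convex optimization [Srebro *et al.*, 2011]. That result does not give the fast rates considered here.

In this work, we answer the question positively for uniformly bounded classes. First, we show that every convex class is close to the sum of a finite set and a subspace, with the logarithm of the cardinality and the dimension both bounded by the local entropy. The usual covering argument loses a factor $\log(1/\varepsilon)$ at this step. Second, we build a penalty of atomic type [Chandrasekaran *et al.*, 2012] on this finite set. Its weights give each atom a sufficiently large chance of being selected by pure noise, and this bounds the Gaussian width at every target. Third, we deduce that (1) attains the minimax rate.

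## 2 Notations and Preliminaries

We write $C,c$ for positive universal constants which may change from line to line. In a Hilbert space, $\mathbb B(z,r)$ is the closed ball and $\mathbb B=\mathbb B(0,1)$. The orthogonal projection onto $V^\perp$ is $\Pi_V^\perp$. A set is $\delta$-separated if its pairwise distances exceed $\delta$. We denote by $M(K,\delta)$ the largest size of a $\delta$-separated subset of $K$, and by $N(K,\delta)$ the least number of balls of radius $\delta$ which cover $K$. We write $u_+=\max(u,0)$, and $[u]_b$ for $u$ clipped to $[-b,b]$.

Throughout, $P$ is a probability measure on $\mathcal X$, and $F$ is a nonempty convex set of measurable functions from $\mathcal X$ to $[-1,1]$. For functions, $\|\cdot\|$ is the norm of $L^2(P)$. In a finite-dimensional subspace of $L^2(P)$, point evaluation is defined by fixing versions of a basis.

**Definition 1.** *(Local entropy)* The local entropy of $K$ at scale $\varepsilon$ is
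$$D(K,\varepsilon)=\sup_z\log M(K\cap\mathbb B(z,4\varepsilon),\varepsilon).$$

If $K$ is convex, then $D(K,\varepsilon)$ is nonincreasing in $\varepsilon$, since a packing can be shrunk toward a point of $K$. Hence, for $\rho\ge\varepsilon$, the part of $K$ in a ball of radius $4\rho$ is covered by $e^{D(K,\varepsilon)}$ balls of radius $\rho$. Iterating gives

$$\log M\big(K\cap\mathbb B(z,4^m\delta/2),\delta\big)\le mD(K,\varepsilon),\qquad \delta\ge2\varepsilon,\quad m=1,2,\dots \tag{2}$$

**Definition 2.** *(Critical radius)* We set
$$\varepsilon_n=\inf\{\varepsilon\ge n^{-1/2}:D(F,\varepsilon)\le n\varepsilon^2\},\qquad r_n=\min\{\varepsilon_n,\operatorname{diam}F\}.$$

Let the loss $\ell(u,y)$ be finite and convex in $u$. Given $f^*$, let $\xi$ be a measurable subgradient of $\ell(\cdot,Y)$ at $f^*(X)$, and put
$$\omega(u)=\ell(f^*(X)+u,Y)-\ell(f^*(X),Y)-\xi u\ \ge0.$$

**Definition 3.** *(Regular model)* Let $L,\kappa\ge1$ and $\mu>0$. The loss and the law of $(X,Y)$ form an $(L,\mu,\kappa)$-regular model with target $f^*$ if the following hold almost surely.

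1. The law $Q$ of $X$ has a density with $1/\kappa\le dQ/dP\le\kappa$.
2. $\mathbb E[\xi\mid X]=0$ and $\mathbb E[\exp(\xi^2/L^2)\mid X]\le2$.
3. $\omega$ is $L$-Lipschitz on $[-1,1]$. Moreover, $\mathbb E[\omega(u)\mid X]\le Lu^2$ for all $u$, and $\mathbb E[\omega(u)\mid X]\ge\mu u^2$ for $|u|\le1$.

The squared loss with sub-Gaussian noise is the main example. Others are given in Section 6.

## 3 A Convex Set Is Nearly a Finite Set Plus a Subspace

A finite set of size $e^k$ and a subspace of dimension $k$ both have local entropy $O(k)$. Our first result shows that a convex set has no other way of having small local entropy.

**Theorem 1.** *Let $K$ be a bounded convex subset of a real Hilbert space, let $\varepsilon>0$, and suppose that $\max\{1,D(K,\varepsilon)\}\le k<\infty$. There exist a subspace $V$ and points $x_1,\dots,x_N\in K$ such that*
$$\dim V\le Ck,\qquad\log N\le Ck,\qquad K\subset\{x_1,\dots,x_N\}+V+C\varepsilon\mathbb B.$$

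The bounds involve neither the diameter of $K$ nor the ambient dimension. The statement resembles the weak polynomial Freiman–Ruzsa theorem in $\mathbb Z^d$ [Gowers *et al.*, 2025], with the local entropy in place of the logarithm of the doubling constant. Our proof does not use that theorem.

Theorem 1 removes the richness condition from the global entropy formula of [Yang and Barron, 1999], provided that a subspace may be factored out.

**Corollary 2.** *Up to universal constants,*
$$\varepsilon_n^2\asymp\inf_{V,\ \delta>0}\Big\{\delta^2+\frac{1+\dim V+\log N(\Pi_V^\perp F,\delta)}{n}\Big\},$$
*where $V$ ranges over the finite-dimensional subspaces of $L^2(P)$.*

## 4 An Atomic Penalty with Small Gaussian Width

In this section, $\varepsilon=2\varepsilon_n$ and $k=n\varepsilon^2$, so that $k\ge\max\{1,D(F,\varepsilon)\}$. Let $X_i\sim P$ and $g_i\sim\mathcal N(0,1)$ be independent, and define the noise process
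$$Z(h)=\sum_{i=1}^ng_ih(X_i).$$

Although $F$ is bounded, the subspace in Theorem 1 may contain heavy-tailed functions. The next lemma replaces it by a convex set with light tails.

**Lemma 3.** *There exist $f_1,\dots,f_N\in F$, a subspace $V$, and a symmetric compact convex set $W\subset V$ such that $\log N+\dim V\le Ck$ and*

1. *$F\subset\{f_1,\dots,f_N\}+W+C\varepsilon\mathbb B$;*
2. *$\|(|w|-52)_+\|\le C\varepsilon$ for all $w\in W$;*
3. *the variable $T=\sup_{w\in W}\sum_i|g_i|\,(|w(X_i)|-52)_+$ satisfies $\mathbb ET\le Ck$.*

Let $Z_V=\sup\{Z(v):v\in V,\|v\|\le1\}$. Expanding in an orthonormal basis gives $\mathbb EZ_V^2=n\dim V$. By Markov's inequality, for a large enough $C$ the event
$$\mathcal G=\{Z_V\le C\sqrt{nk},\ T\le Ck\}$$
has probability at least $1/2$. Put $Z_j=Z(\Pi_V^\perp f_j)$.

**Lemma 4.** *There is $a\in\mathbb R^N$ such that, for every $j$, the event*
$$\mathcal G_j=\mathcal G\cap\{Z_j-a_j=\max_l(Z_l-a_l)\}$$
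*has probability at least $1/(2N)$.*

These weights are dual variables of semi-discrete optimal transport [Aurenhammer *et al.*, 1998]. They depend only on the law of $Z$. We define the penalty by

$$\varphi(f)=\min\Big\{\sum_jp_ja_j:\ p_j\ge0,\ \sum_jp_j=1,\ f-\sum_jp_jf_j\in W\Big\}. \tag{3}$$

It is convex and lower semicontinuous. It is finite on the compact set $\mathcal S=\operatorname{conv}\{f_j\}+W$ and equals $+\infty$ elsewhere.

For vertex-transitive polytopes, [Chandrasekaran *et al.*, 2012] bounds the width of a tangent cone by using the fact that all normal cones have equal measure. The weights in (3) provide a substitute for this symmetry. We state the resulting bound in the offset form of [Liang *et al.*, 2015].

**Theorem 5.** *For every $f^*\in F$, there is $f_0\in\mathcal S$ with $\|f_0-f^*\|\le C\varepsilon$ such that, for all $\gamma\ge1$ and $\tau\ge C\gamma$,*
$$\mathbb E\sup_{f\in\mathcal S}\Big\{\gamma Z(f-f_0)-n\|f-f_0\|^2-\tau\big(\varphi(f)-\varphi(f_0)\big)\Big\}\le C\tau^2k.$$

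## 5 Minimax Guarantee for Regularized ERM

Theorem 5 leads to our main result.

**Theorem 6.** *For every $F$, $P$ and $n$, there is a convex penalty $\varphi$, depending only on $(F,P,n)$, with the following property. For all $(L,\mu,\kappa)$, there are $\lambda,C'>0$, depending only on $(L,\mu,\kappa)$, such that in every $(L,\mu,\kappa)$-regular model with target $f^*\in F$, any solution of (1) satisfies*
$$\mathbb E\|\hat f-f^*\|^2\le C'r_n^2.$$

The matching lower bound is a classical application of Fano's inequality. We include it for completeness.

**Proposition 7.** *Let $\{\mathbb P_f:f\in F\}$ be laws of one observation which satisfy $\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})\le L\|f-f'\|^2$, where $L\ge1$. Every estimator $\tilde f$ based on $n$ observations satisfies*
$$\sup_{f\in F}\mathbb E_f\|\tilde f-f\|^2\ge cr_n^2/L.$$

Thus (1) is minimax optimal up to a constant whenever both statements apply. The penalty depends on neither the loss nor the noise distribution, and the design density only has to be known up to a constant factor. The solution $\hat f$ may lie outside $F$. Projecting it onto the closure of $F$ does not increase its error.

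## 6 Examples

**Least squares.** Let $\ell(u,y)=(u-y)^2/2$, and let $Y-f^*(X)$ be conditionally centered and uniformly sub-Gaussian. Then $\omega(u)=u^2/2$, so the model is regular. For $X\sim P$ and standard Gaussian noise, Proposition 7 applies. Hence (1) is minimax optimal up to a universal constant for every $F$ and $P$. In particular, it attains the rate $n^{-4/(d+4)}$ in the convex regression problem of Section 1.

**Logistic regression.** Let $\ell(u,y)=\log(1+e^u)-yu$, and let $Y\in\{0,1\}$ have log-odds $f^*(X)$. Then $|\xi|\le1$ and $\omega''\le1/4$, and $\omega''$ is bounded below on $[-1,1]$. For $X\sim P$, the divergence is at most $\|f-f'\|^2/8$. So penalized maximum likelihood, with the same $\varphi$, is minimax optimal up to a universal constant.

**Quantile regression.** Let $\ell$ be the pinball loss and let $f^*(X)$ be the corresponding conditional quantile. Suppose that the conditional density of $Y$ is bounded above, and is bounded below on $[f^*(X)-1,f^*(X)+1]$. Since
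$$\omega(u)=\int_0^u\big(1_{Y\le f^*(X)+s}-1_{Y\le f^*(X)}\big)\,ds,$$
the model is regular. Theorem 6 then holds without any moment condition on $Y$.

## 7 Conclusion

We have shown that a convex penalty, fixed in advance, repairs the suboptimality of ERM on every bounded convex class in random design. The proof reduces the class to a finite set plus a subspace, and then balances the weights of the resulting atoms.

The result has three limits. The penalty uses up to $e^{Ck}$ atoms, so we claim no efficient algorithm. The model is well specified. Finally, the constants depend on the noise level relative to the uniform bound on $F$, so we do not claim optimality when the noise vanishes with $n$.

## Appendix

## A Proof of Theorem 1

Subsection A.1 gives two packing lemmas and the properties of a transport map. Subsection A.2 combines them. Here $g$ is a standard Gaussian vector in $\mathbb R^d$, and $\mathrm h$ is the differential entropy.

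### A.1 Some Lemmas

The first two lemmas adapt Ruzsa's counting arguments for sumsets.

**Lemma 8.** *Let $K\subset\mathbb R^d$ be compact and convex with $D(K,\varepsilon)\le k$. If $A$ is linear and $\|A\|\le1$, then $D(AK,162\varepsilon)\le4k$.*

*Proof.* Let $\delta=162\varepsilon$. Take $w_1,\dots,w_{m_1}\in K$ whose images are $\delta$-separated and lie in a ball of radius $4\delta$. Take $x_1,\dots,x_{m_2}\in K$ whose images form a maximal $10\delta$-separated subset of $AK$. By pigeonholing, there are $\delta$-separated points $y_1,\dots,y_{m_3}\in K$, with $m_2m_3\ge M(K,\delta)$, whose images lie in one ball of radius $10\delta$.

Consider the sums $x_l+w_j+y_i/40$.

- If two sums have different $l$, their images are more than $10\delta-8\delta-\delta/2$ apart.
- If they have the same $l$ and different $j$, their images are more than $\delta-\delta/2$ apart.
- If only $i$ differs, the sums are more than $\delta/40$ apart.

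So the sums are $\delta/40$-separated. After multiplication by $40/81$, they belong to $K$. Therefore
$$m_1\le\frac{M(K,\delta/81)}{M(K,\delta)}\le\sup_zM(K\cap\mathbb B(z,\delta),\delta/81)\le e^{4k},$$
where the last step uses (2). □

**Lemma 9.** *Let $K\subset\mathbb R^d$ be compact and convex with $D(K,\varepsilon)\le k$. There is a nonempty set $U$ of at most $e^{3k}$ unit vectors such that*
$$\|x\|\le\max\Big\{16\varepsilon,\ \tfrac87\max_{u\in U}\langle u,x\rangle\Big\}\qquad\text{for all }x\in K-K.$$

*Proof.* Let $U$ be a maximal $1/2$-separated set of unit vectors $u$ with $16\varepsilon u\in K-K$. If there are no such vectors, any singleton will do. The set $K-K$ is convex and contains $0$, and unit vectors at distance at most $1/2$ have inner product at least $7/8$. This gives the inequality.

To bound $|U|$, write $16\varepsilon u=a_u-b_u$ with $a_u,b_u\in K$. Let $\mathcal N_1$ and $\mathcal N_2$ be largest subsets of $K$ which are $\varepsilon$-separated and $4\varepsilon$-separated, respectively. Then $|\mathcal N_1|\le e^k|\mathcal N_2|$.

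Assign to each $(u,p)\in U\times\mathcal N_2$ a point of $\mathcal N_1$ within $\varepsilon$ of $(p+b_u)/2$. For fixed $u$, this assignment is injective. Hence some $q\in\mathcal N_1$ is assigned to pairs $(u,p_u)$ for at least $e^{-k}|U|$ distinct $u$. For these $u$, the point $(p_u+a_u)/2\in K$ is within $\varepsilon$ of $q+8\varepsilon u$. These points are $2\varepsilon$-separated and lie in $\mathbb B(q,9\varepsilon)$. By (2), there are at most $e^{2k}$ of them. □

**Lemma 10.** *[Brenier, 1991; Caffarelli, 2000; Cordero-Erausquin and Figalli, 2019] Let $Y$ have finite second moment and a smooth positive density $p$ on $\mathbb R^d$, with $-\nabla^2\log p\preceq I$. There is a unique gradient $S$ of a convex function such that $S(Y)$ is standard Gaussian. The map $S$ is a smooth diffeomorphism of $\mathbb R^d$, and $0\prec\nabla S\preceq I$.*

We apply this to $Y=\theta+g$, where $\theta$ is bounded and independent of $g$. The assumption holds because $-\nabla^2\log p(y)=I-\operatorname{Cov}(\theta\mid Y=y)$. Write
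$$G=S(Y),\qquad J=\nabla S(Y),\qquad\rho(y)=y-S(y).$$
We regard $\rho$ as a denoiser. Other transport-based denoisers are studied in [García Trillos and Sen, 2024]. Gaussian integration by parts gives

$$\Lambda:=\mathbb E[I-J]=\mathbb E[\rho(Y)g^\top]. \tag{4}$$

**Lemma 11.** *Suppose that $\theta$ takes values in a compact convex set $K$ with $D(K,\varepsilon)\le k$. Then $\rho$ takes values in $K$, and*
$$2\operatorname{tr}\Lambda=\mathbb E\|\rho(Y)-\theta\|^2\le C(\varepsilon^2+k+1).$$

*Proof.* Fix a unit vector $u$ and let $t=\max_{x\in K}\langle u,x\rangle$. Take a smooth nondecreasing function $\chi$ which vanishes on $(-\infty,t]$ and is positive on $(t,\infty)$, with $\chi$ and $\chi'$ bounded. Below, both are evaluated at $\langle u,\rho(Y)\rangle$.

We integrate by parts first in $g$, and then in $G$, using $\rho(Y)=S^{-1}(G)-G$. This gives
$$\mathbb E[\langle u,g\rangle\chi]=\mathbb E[\chi'\,u^\top(I-J)u],\qquad \mathbb E[\langle u,G\rangle\chi]=\mathbb E[\chi'\,u^\top(J^{-1}-I)u].$$
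Both steps are valid because the differentiated function is bounded, smooth and nondecreasing in the direction $u$. Since $G-g=\theta-\rho(Y)$, subtraction yields
$$\mathbb E[\langle u,\theta-\rho(Y)\rangle\chi]=\mathbb E[\chi'\,u^\top(J^{-1}+J-2I)u]\ge0.$$
The integrand on the left is nonpositive, and it is negative when $\langle u,\rho(Y)\rangle>t$. So this event is null. By continuity, $\langle u,\rho\rangle\le t$ everywhere. As $u$ is arbitrary, $\rho$ takes values in $K$.

Next, $\mathbb E\|g-G\|^2=2d-2\mathbb E\operatorname{tr}J=2\operatorname{tr}\Lambda$. The vector $g-G$ lies in $K-K$, and both $g$ and $G$ are standard Gaussian. The bound follows from Lemma 9 and $\mathbb E\max_{u\in U}\langle u,g\rangle^2\le4\log(\sqrt2|U|)$. □

**Lemma 12.** *If $0\prec J\preceq I$ and $0\prec J'\preceq I$, then*
$$\log\det\frac{J+J'}2\ge\operatorname{tr}[(I-J')\log J]-(\log2)\operatorname{tr}(2I-J-J').$$

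*Proof.* Put $B=(I+J)^{-1}$ and $R=I-J'$. Then
$$\det\frac{J+J'}2=\det\frac{I+J}2\,\det(I-B^{1/2}RB^{1/2}).$$
We claim that $\log\det(I-B^{1/2}RB^{1/2})\ge\operatorname{tr}[R\log(I-B)]$ whenever $0\preceq R\preceq I$. The left side is concave in $R$ and the right side is linear. So it suffices to consider the extreme points, which are the orthogonal projections.

For a projection $R$, take an orthonormal basis $(e_i)$ of its range which diagonalizes $RBR$. The left side equals $\sum_i\log(1-e_i^\top Be_i)$. By Jensen's inequality, this is at least $\sum_ie_i^\top\log(I-B)e_i$, which proves the claim.

It remains to use $\log(I-B)\succeq\log J-(\log2)I$ and $\log\frac{I+J}2\succeq-(\log2)(I-J)$. □

### A.2 Proof of Theorem 1

*Proof.* By (2), $K$ has a finite $2\varepsilon$-net. Replacing $K$ by the convex hull of this net, we may assume that $K\subset\mathbb R^d$ is compact. We rescale so that $\varepsilon=\sqrt k$.

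Let $\mathcal A$ be the set of symmetric matrices with $0\preceq A\preceq I$. For $A\in\mathcal A$, define the capacity
$$\operatorname{cap}(A)=\max\{\mathrm h(\theta+g)-\mathrm h(g):\ \theta\in AK\text{ a.s., independent of }g\}.$$
By Lemmas 8 and 11, every law of $\theta$ on $AK$ satisfies

$$2\operatorname{tr}\Lambda=\mathbb E\|\rho(Y)-\theta\|^2\le Ck. \tag{5}$$

**Continuity in $A$.** On laws supported in a fixed ball, $\mathrm h(\theta+g)$ is weakly continuous by dominated convergence. It is strictly concave because Gaussian convolution is injective. So the maximizing law $\pi_A$ exists and is unique.

Every law on $AK$ is the image of a law on $K$. Hence, if $A_m\to A$, every weak limit point of $\pi_{A_m}$ is a maximizer for $A$, and so $\pi_{A_m}\to\pi_A$. The corresponding maps $\rho_m$ are uniformly bounded and 1-Lipschitz. For any locally uniform subsequential limit $\rho$, the map $y-\rho(y)$ is the gradient of a convex function and transports the limiting law of $Y$ to the standard Gaussian. Uniqueness in Lemma 10 identifies this limit. By (4), the matrix $\Lambda(A)$ associated with $\pi_A$ is continuous in $A$.

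**Choice of the subspace.** Apply Brouwer's theorem to
$$A\mapsto\operatorname{Proj}_{\mathcal A}\big(A-\Lambda(A)+I/2\big),$$
where the projection is in the Frobenius norm. Let $A$ be a fixed point and write $\Lambda=\Lambda(A)$. Then $A$ minimizes $\operatorname{tr}[(\Lambda-I/2)A']$ over $A'\in\mathcal A$.

Consequently, an eigenvector $v$ of $\Lambda$ satisfies $Av=v$ if its eigenvalue is below $1/2$, and $Av=0$ if its eigenvalue is above $1/2$. The second case is impossible. Indeed, $\rho\in AK$ would give $\langle v,\rho\rangle=0$, and then $v^\top\Lambda v=0$ by (4). Let $V=\ker(\Lambda-I/2)$. We have shown that

$$\Lambda\preceq I/2,\qquad\dim V\le2\operatorname{tr}\Lambda\le Ck,\qquad\Pi_V^\perp A=\Pi_V^\perp. \tag{6}$$

**Bound on the capacity.** Let $\theta\sim\pi_A$, and let $(\theta',Y',G',J')$ be an independent copy of $(\theta,Y,G,J)$. By the change of variables formula, $\log\det J$ is integrable and
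$$\operatorname{cap}(A)=-\mathbb E\log\det J.$$
We bound the entropy of $\tilde Y=(Y+Y')/\sqrt2$ from both sides.

For the upper bound, note that $\bar\theta=(\theta+\theta')/2\in AK$. The quantity $\mathrm h(\tilde Y)-\mathrm h(g)$ equals the mutual information between $\bar\theta$ and two observations of $\bar\theta$ with independent standard Gaussian noise. The first observation contributes at most $\operatorname{cap}(A)$. Given the first, the second contributes at most half of the mean squared error of any estimator based on the first. To see this, compare its conditional law with a unit-covariance Gaussian centered at that estimator. Applying (5) to $\bar\theta$, we get

$$\mathrm h(\tilde Y)-\mathrm h(g)\le\operatorname{cap}(A)+Ck. \tag{7}$$

For the lower bound, we use the transport proof of the entropy power inequality [Rioul, 2017; Courtade *et al.*, 2018]. The vectors $G_\pm=(G\pm G')/\sqrt2$ are independent and standard Gaussian. For fixed $G_-$, the map $G_+\mapsto\tilde Y$ has the positive definite Jacobian $(J^{-1}+J'^{-1})/2$, so it is injective. Since conditioning reduces entropy,
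$$
\begin{aligned}
\mathrm h(\tilde Y)-\mathrm h(g)&\ge\mathbb E\log\det\frac{J^{-1}+J'^{-1}}2\\
&=2\operatorname{cap}(A)+\mathbb E\log\det\frac{J+J'}2\\
&\ge2\operatorname{cap}(A)+\mathbb E\operatorname{tr}[\Lambda\log J]-2(\log2)\operatorname{tr}\Lambda\\
&\ge\tfrac32\operatorname{cap}(A)-Ck.
\end{aligned}
$$
The third line uses Lemma 12 and independence. The last line uses (6) and $\log J\preceq0$. Together with (7), this gives $\operatorname{cap}(A)\le C_1k$ for a universal $C_1$.

**Covering.** Let $m=\lceil e^{2C_1k+2}\rceil$ and $t^2=8\log(2m)\le Ck$. Suppose that $AK$ contains $m$ points which are $t$-separated. Under the uniform law on these points, nearest-point decoding fails with probability at most $me^{-t^2/8}=1/2$. Fano's inequality then gives $\operatorname{cap}(A)\ge\frac12\log m-\log2>C_1k$, a contradiction.

So $AK$ has a $t$-net $Ax_1,\dots,Ax_N$ with $x_j\in K$ and $N<m$. For $x\in K$ and a suitable $j$, (6) gives
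$$\|\Pi_V^\perp(x-x_j)\|\le\|A(x-x_j)\|\le t\le C\varepsilon.\qquad\square$$

## B Proof of Theorem 5

### B.1 Some Lemmas

We use the following inequality [Borell, 1974]. If $v$ is log-concave, $B$ is symmetric and convex, and $q=\mathbb P(v\notin B)<1/2$, then

$$\mathbb P(v\notin tB)\le q\Big(\frac q{1-q}\Big)^{(t-1)/2},\qquad t\ge1. \tag{8}$$

*Proof of Lemma 3.* Apply Theorem 1 to $F$. It gives points $x_j\in F$ and a subspace $V_0$ of dimension $m\le Ck$. If $m=0$, take $W=\{0\}$. Otherwise, write each $f\in F$ as $x_j+v+e$ with $v\in V_0$ and $\|e\|\le C_2\varepsilon$. Since $|v|\le2+|e|$, the function $v$ belongs to the symmetric convex body
$$W_0=\{v\in V_0:\|(|v|-2)_+\|\le C_2\varepsilon\}.$$
For any probability measure $\nu$ on $W_0$, Chebyshev's inequality and Fubini's theorem give

$$\int q_\nu\,dP\le C\varepsilon^2,\qquad\text{where }q_\nu(x)=\nu\{v:|v(x)|>4\}. \tag{9}$$

We first find a large part of $W_0$ with Gaussian tails. Let $\nu_0$ be uniform on $W_0$, with covariance $\Sigma$, and let $E=\{q_{\nu_0}>1/10\}$. By (9), $P(E)\le C\varepsilon^2$. For $x\notin E$, (8) gives $\mathbb E_{\nu_0}v(x)^2\le C$.

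Let $\nu$ have density proportional to $\exp(-\|\Sigma^{-1/2}v\|^2/2)$ with respect to $\nu_0$. By Jensen's inequality, $\nu\le e^{m/2}\nu_0$. Under $\nu$, the vector $\Sigma^{-1/2}v$ is symmetric and 1-strongly log-concave, and hence 1-sub-Gaussian. Thus $\nu\{|v(x)|>t\}\le2e^{-ct^2}$ for $x\notin E$. Also, $\nu\{|v(x)|>12\}\le4q_\nu(x)^2$. This follows from (8) if $q_\nu(x)<1/2$, and is trivial otherwise. Taking the geometric mean of the two bounds,
$$\nu\{|v(x)|>t\}\le3q_\nu(x)e^{-ct^2},\qquad t\ge12,\ x\notin E.$$

Let $\Phi(u)=\exp(c_0(|u|-12)_+^2)-1$, where $c_0$ is a small universal constant. Integrating the tail gives $\mathbb E_\nu\Phi(v(x))\le Cq_\nu(x)$ for $x\notin E$. By (9) and Markov's inequality, the symmetric compact convex set
$$W_1=\Big\{v\in W_0:\int_{E^c}\Phi(v)\,dP\le C\varepsilon^2\Big\}$$
has $\nu(W_1)\ge1/2$. Therefore $\operatorname{vol}W_1\ge\frac12e^{-m/2}\operatorname{vol}W_0$. By the volume packing argument, $W_0$ is covered by at most $2(3\sqrt e)^m$ translates of $W_1$.

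Classify $f\in F$ by the index of $x_j$ and by a translate which contains $v$. Let $f_1,\dots,f_N$ be representatives of the nonempty classes, so that $\log N\le Ck$. Each $f$ differs from its representative by an element of $2W_1+2C_2\varepsilon\mathbb B$. The restriction of this difference to $E$ has norm at most $2\sqrt{P(E)}\le C\varepsilon$. So (1) and (2) of the lemma hold with
$$V=\{v1_{E^c}:v\in V_0\},\qquad W=\{2v1_{E^c}:v\in W_1\}.$$

For (3) of the lemma, take $\mathcal N\subset W_1$ with $|\mathcal N|\le5^m$ and $W_1\subset\mathcal N+W_1/2$. Iterating gives $W_1\subset2\operatorname{conv}\mathcal N$. By convexity,
$$T\le4\max_{v\in\mathcal N}\sum_i|g_i|\,y_v(X_i),\qquad y_v=(|v|-13)_+1_{E^c}.$$
Where $y_v>0$, we have $e^{c_0y_v^2}\le C\Phi(v)$. Hence
$$\mathbb E\exp\big(\sqrt{2c_0}\,|g_1|\,y_v(X_1)\big)\le1+2\int_{y_v>0}e^{c_0y_v^2}\,dP\le1+C\varepsilon^2.$$
The exponential moment bound for a maximum now gives $\mathbb ET\le C(m+n\varepsilon^2)\le Ck$. □

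*Proof of Lemma 4.* Consider the convex function
$$\Psi(a)=\mathbb E\big[1_{\mathcal G}\max_l(Z_l-a_l)\big]+\frac{\mathbb P(\mathcal G)}N\sum_la_l.$$
It is invariant under adding a constant to all coordinates, and it is coercive on $\{\sum_la_l=0\}$. So it has a minimizer. At the minimizer, the one-sided derivative obtained by decreasing $a_j$ is $\mathbb P(\mathcal G_j)-\mathbb P(\mathcal G)/N$, and it must be nonnegative. □

**Lemma 13.** *Let $H$ be a continuously parametrized compact class of functions with $|h|\le b$ and $\|h\|\le r$. Put $\Xi=\sup_{h\in H}Z(h)$. For every $u>0$, with probability at least $1-5e^{-u}$,*
$$|\Xi-\mathbb E\Xi|\le\tfrac12\mathbb E\Xi+C(r\sqrt{nu}+bu).$$

*Proof.* Let $\Gamma=\mathbb E[\Xi\mid X_1,\dots,X_n]$ and $\sigma^2=\sup_h\sum_ih(X_i)^2$. Define $\Gamma^{(i)}$ by omitting the $i$th term, and let $h^*$ attain $\Xi$. Jensen's inequality and the choice of $h^*$ give
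$$0\le\Gamma-\Gamma^{(i)}\le\mathbb E_g[g_ih^*(X_i)]\le b,\qquad\sum_i(\Gamma-\Gamma^{(i)})\le\Gamma.$$
Thus $\Gamma/b$ is self-bounding, and so is $\sigma^2/b^2$. A self-bounding variable $U$ deviates from its mean in a given direction by more than $C(\sqrt{u\,\mathbb EU}+u)$ with probability at most $e^{-u}$ [Boucheron *et al.*, 2013, Theorem 6.12].

Symmetrization and contraction give $\mathbb E\sigma^2\le nr^2+Cb\,\mathbb E\Xi$. Conditional Gaussian concentration gives $|\Xi-\Gamma|\le\sigma\sqrt{2u}$ with probability at least $1-2e^{-u}$. Combining these bounds,
$$|\Xi-\mathbb E\Xi|\le C\big(r\sqrt{nu}+\sqrt{bu\,\mathbb E\Xi}+bu\big)$$
with probability at least $1-5e^{-u}$. The arithmetic-geometric mean inequality finishes the proof. □

### B.2 Proof of Theorem 5

*Proof.* By Lemma 3, there is $f_0=f_j+w_0$ with $w_0\in W$ and $\|f_0-f^*\|\le C\varepsilon$. For $h\in\mathcal S-f_0$, put
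$$\Delta(h)=\varphi(f_0+h)-\varphi(f_0),\qquad\bar h=[h]_{106}.$$
Each such $h$ is the sum of a function bounded by $2$ and a difference of two elements of $W$. Hence

$$|Z(h)-Z(\bar h)|\le2T. \tag{10}$$

Let $p$ attain the minimum in (3) for $f_0+h$. On $\mathcal G_j$, we have
$$Z(\Pi_V^\perp h)=\sum_lp_lZ_l-Z_j\le\sum_lp_la_l-a_j\le\Delta(h),$$
because $\varphi(f_0)\le a_j$. Adding the component of $h$ in $V$ and using (10), we obtain

$$Z(\bar h)\le\Delta(h)+C\sqrt{nk}\,\|h\|+Ck\qquad\text{for all }h,\text{ on }\mathcal G_j. \tag{11}$$

Let $u_0=\log(20N)\le Ck$. By Lemma 4, every event of probability at least $1-5e^{-u_0}$ intersects $\mathcal G_j$. We use this fact twice.

First, apply Lemma 13 to the singleton $\{\bar h\}$ with $u=u_0$. Evaluating (11) at an outcome in the intersection gives the deterministic bound $\Delta(h)\ge-C(\sqrt{nk}\,\|h\|+k)$. Consequently,

$$n\|h\|^2+\tau\Delta(h)\ge\tfrac12R(h)-C\tau^2k,\qquad R(h):=n\|h\|^2+\tau\Delta(h)_+. \tag{12}$$

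Second, let $\Xi_q=\sup\{Z(\bar h):R(h)\le q\}$. By (11), $\Xi_q\le q/\tau+C(\sqrt{kq}+k)$ on $\mathcal G_j$. Lemma 13, with $r=\sqrt{q/n}$ and $u=u_0$, then gives
$$\mathbb E\Xi_q\le2q/\tau+C(\sqrt{kq}+k).$$

Take $\tau\ge C\gamma$ and $q\ge q_0:=C\gamma^2k$, with large enough constants. Then $\frac32\gamma\,\mathbb E\Xi_q\le q/16$. By Lemma 13 again, $\gamma\Xi_q\le q/8+C\gamma^2u$ with probability at least $1-5e^{-u}$. Integrating this tail,
$$\mathbb E(\gamma\Xi_q-q/4)_+\le C\gamma^2e^{-cq/\gamma^2}.$$
Now split the range of $R$ at the points $q_m=2^mq_0$. This yields
$$\mathbb E\sup_h\{\gamma Z(\bar h)-\tfrac12R(h)\}\le\frac{q_0}4+\sum_{m\ge0}\mathbb E(\gamma\Xi_{q_m}-q_m/4)_+\le C\gamma^2k.$$
The theorem follows from this bound, (10), (12) and $\mathbb ET\le Ck$. □

## C Proof of Theorem 6

We use the contraction principle with an offset [Meir and Zhang, 2003]. Let $s_i$ be independent uniform signs, let $\psi_i$ be $L$-Lipschitz, and let $t_i$ and $O$ be arbitrary real functions of $h$. Then

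$$\mathbb E\sup_h\Big\{\sum_is_i\psi_i(t_i(h))-O(h)\Big\}\le\mathbb E\sup_h\Big\{L\sum_is_it_i(h)-O(h)\Big\}. \tag{14*}$$

We also use a standard comparison. If $\mathbb E\zeta=0$ and $\mathbb E\exp(\zeta^2/L^2)\le2$, then $\mathbb E\psi(\zeta)\le\mathbb E\psi(CLg_1)$ for every convex $\psi$. It follows by comparing $\mathbb E(\pm\zeta-t)_+$ with $\mathbb E(CLg_1-t)_+$ for $t\ge0$.

*Proof.* If $\operatorname{diam}F\le\varepsilon_n$, let $\varphi$ be the convex indicator of one element of $F$. Otherwise, let $\varphi$ be given by (3). Program (1) has a solution, since $\mathcal S$ is compact and $\varphi$ is lower semicontinuous. Below, $C'$ depends only on $(L,\mu,\kappa)$, and $X_i\sim Q$ are the observed inputs.

Take $f_0$ from Theorem 5. Put $e=f_0-f^*$ and $\hat h=\hat f-f_0$, and keep the notation $\Delta$. For $h\in\mathcal S-f_0$, define
$$\eta_i(h)=\omega_i\big([(e+h)(X_i)]_1\big),\qquad\bar\eta(h)=\mathbb E\eta_i(h).$$
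The function $\omega_i$ is convex and nonnegative, with $\omega_i(0)=0$. So clipping its argument does not increase it. Comparing the objective values at $\hat f$ and $f_0$, we get

$$\sum_i\xi_i\hat h(X_i)+\sum_i\eta_i(\hat h)+\lambda\Delta(\hat h)\le\sum_i\omega_i(e(X_i)). \tag{13}$$

The right side has expectation at most $L\kappa n\|e\|^2\le C'k$.

Next we bound $\bar\eta$ from below. For each $h$, there is $w\in W$ with $|e+h|\le2+|w|$. Therefore
$$|e+h|\le54\,\big|[e+h]_1\big|+(|w|-52)_+.$$
Lemma 3 gives $\|h\|\le54\,\|[e+h]_1\|+C\varepsilon$. By regularity, there is $\alpha\in(0,1]$, depending only on $\mu$ and $\kappa$, such that
$$\bar\eta(h)\ge3\alpha\|h\|^2-C'\varepsilon^2.$$

Put $O(h)=\alpha n\|h\|^2+\frac\lambda2\Delta(h)$. The last bound and (13) imply
$$\alpha n\,\mathbb E\|\hat h\|^2\le C'k+\mathbb E\sup_h\Big\{-\sum_i\xi_ih(X_i)-O(h)\Big\}+\mathbb E\sup_h\Big\{\sum_i(\bar\eta(h)-\eta_i(h))-O(h)\Big\}.$$
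Each of the two expected suprema is at most

$$\mathbb E\sup_h\Big\{CL\sum_ig_ih(X_i)-O(h)\Big\}. \tag{14}$$

For the first, condition on the inputs and apply the convex comparison to each $-\xi_i$. For the second, symmetrization gives the bound $\mathbb E\sup_h\{2\sum_is_i\eta_i(h)-O(h)\}$. Then apply the contraction principle conditionally on the data, followed by the convex comparison for each $s_i$.

It remains to pass from $Q$ to $P$. Since $Q\le\kappa P$, we can write $P=Q/\kappa+(1-1/\kappa)Q'$ for a probability measure $Q'$. Independently for each $i$, keep $(X_i,g_i)$ with probability $1/\kappa$, and otherwise replace it by a fresh draw from $Q'\otimes\mathcal N(0,1)$. The resulting process has the law of $Z$. Its conditional mean, given the original variables, is $\kappa^{-1}\sum_ig_ih(X_i)$. By Jensen's inequality, (14) is at most
$$\mathbb E\sup_h\{CL\kappa Z(h)-O(h)\}.$$

Now choose $\lambda$ to be a large enough multiple of $L\kappa$. Theorem 5, with $\gamma=CL\kappa/\alpha$ and $\tau=\lambda/(2\alpha)$, bounds this expectation by $C'k$. Hence $\mathbb E\|\hat h\|^2\le C'\varepsilon^2$. Since $\|e\|\le C\varepsilon$ and $\varepsilon=2r_n$, the theorem follows. □

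## D Proofs of Corollary 2 and Proposition 7

*Proof of Corollary 2.* Theorem 1, with $\varepsilon=2\varepsilon_n$ and $k=n\varepsilon^2$, shows that the infimum is at most $C\varepsilon_n^2$.

Conversely, fix $V$ and $\delta$, and let $\varepsilon\ge4\delta$. The class $F$ is within $\delta$ of $N(\Pi_V^\perp F,\delta)$ translates of $V$. Consider an $\varepsilon$-separated subset of $F$ in a ball of radius $4\varepsilon$. The points near one translate project onto an $\varepsilon/2$-separated subset of that translate, contained in a ball of radius $4\varepsilon$. Hence
$$D(F,\varepsilon)\le\log N(\Pi_V^\perp F,\delta)+(\log17)\dim V,$$
which gives the reverse bound. □

*Proof of Proposition 7.* Let $s=1/(16\sqrt L)$. Suppose first that $\varepsilon_n\ge4/\sqrt n$, and put $\varepsilon=\varepsilon_n/2$. Then $D(F,\varepsilon)>n\varepsilon^2\ge4$. Shrinking a local packing by the factor $s$ gives more than $e^{n\varepsilon^2}$ elements of $F$ whose pairwise distances lie in $(s\varepsilon,8s\varepsilon]$. The divergences between their $n$-sample laws are at most $n\varepsilon^2/4$. By Fano's inequality, every test among them errs with probability at least $1/2$. So the risk is at least $s^2\varepsilon^2/8$.

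If $\varepsilon_n<4/\sqrt n$, then convexity provides two elements of $F$ at distance $sr_n/2$. The divergence between their $n$-sample laws is at most $1/64$. Le Cam's two-point bound gives risk at least $cs^2r_n^2$. □
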